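# Compression with No Reference at the Encoder: The Exact Hashing Rate, and Lower Rates for Informed Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder must convey a binary vector of length $n$, without error, to a decoder holding a reference vector within Hamming distance $pn$ of it. The encoder knows only a set $Z$ of candidate references, no two of which are at a distance in $(2p'n,2pn]$. Here $p'\le p$ and $p+p'\le 1/2$. Cassuto and Ziv achieved the rate $H(p)+H(p')$ and proved the lower bound $H(p+p')$ for simple hashing. We first close this gap by showing that simple hashing achieves $H(p+p')$. This rate is optimal among all schemes when $p'\le(p+p')^2$. We then show that much lower rates are possible if the decoder also knows the members of $Z$ near its own reference. For such a decoder and any fixed ratio $p'/p<1$, the optimal rate is $H(p)+O(p)$ as $p\to0$. Thus, to first order, the encoder loses nothing by not knowing the reference. If the decoder knows all of $Z$, a deterministic scheme has rate at most $H(p)+6p$ for every $p'<p$.

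## I. Introduction

A sequence is cheap to describe to someone who already has a similar one. If an input $y$ differs from a reference $z$ in at most $pn$ positions and both parties know $z$, then about $nH(p)$ bits are necessary and sufficient, where $H$ is the binary entropy function. For probabilistic sources and vanishing error probability, Slepian and Wolf [2] showed that the encoder can do as well without seeing $z$. For arbitrary sequences and zero error, no such statement is known. Orlitsky and Viswanathan [3] related this problem to error-correcting codes, and Gilbert–Varshamov (GV) codes give the rate $H(2p)$, which is about $2H(p)$ for small $p$. The known improvements of the binary GV bound, such as [4], [5], gain polynomial factors and leave this rate unchanged.

Motivated by DNA compression, Cassuto and Ziv [1] gave the encoder a set $Z$ that contains $z$, and measured how clustered $Z$ is by its *$p$-spread parameter* $p'\le p$. Their Theorem 1 achieves the rate $H(p)+H(p')$, and their Theorem 2 shows that simple-hashing schemes need $H(p+p')$. Their Theorem 3 lets the decoder know the members of $Z$ near $z$, and has worst-case rate $H(p)+2H(p')$. They left two questions open. The first is to close the gap for simple hashing. The second is whether a decoder that resolves hash collisions can go below $H(p+p')$. We know of no later progress on either question, so the best previous worst-case rate is $\min\{H(p)+H(p'),H(2p)\}$.

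In the first part of this paper (Section III) the decoder knows only $z$, as in Theorem 1 of [1]. We achieve the rate $H(p+p')$, which settles the first question. The scheme is that of [1], and the gain comes from applying Kleitman's anticode theorem [6] to a different set. We also prove converses that hold for all schemes. The rate $H(p+p')$ is optimal when $p'\le(p+p')^2$. For the other parameters, a lower rate with such a decoder would imply binary codes of rate above the GV bound.

The second part (Section IV) answers the second question positively for decoders that have information about $Z$. Our main result uses the same decoder knowledge as Theorem 3 of [1]. For every $p'<p$ it achieves a rate of at most
$$H(p)+p\Big(7+2\log\frac{p}{p-p'}\Big).$$
When $p'=cp$ with $c<1$ fixed and $p\to0$, this lowers the best known rate from $(1+c+o(1))H(p)$ to the optimal $(1+o(1))H(p)$. Two deterministic schemes complement this result. One has rate at most $H(p)+6p$ for every $p'<p$, but needs a decoder that knows all of $Z$. The other needs only the nearby members of $Z$, and has rate strictly below $H(p+p')$ whenever $(p+p')^2<p'\le p/2$. Like the hashing schemes of [1], our schemes take exponential time. We do not address the low-complexity part of [1].

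Several tools come from earlier work. Decoding to the most preferred candidate that matches a shared hash is used by Juba, Kalai, Khanna and Sudan [7] for compression with uncertain priors. Our contribution is the preference order. The "hubs" that define it are relatives of the kernels in the delta-system and spread-approximation methods [8], [9]. The deterministic schemes use Witsenhausen's coloring formulation [10]. One combines Wilf's eigenvalue bound [11] with a polynomial argument in the style of Delsarte [12]. The other uses an inequality of Kirshner and Samorodnitsky [13].

## II. Problem Model and Definitions

Throughout, $p>0$ and $0\le p'\le p$ are fixed with $p+p'\le1/2$, and $n$ is large. We write
$$w=p+p',\qquad k=\lfloor pn\rfloor,\qquad D=\lfloor 2p'n\rfloor .$$
Logarithms are to base 2. We identify a vector in $\{0,1\}^n$ with its support. Thus $x+x'$ is a symmetric difference, and $d(x,x')=|x+x'|$ is the Hamming distance. The ball of radius $r$ around $x$ is $B_r(x)$, and $B_r(C)=\bigcup_{x\in C}B_r(x)$.

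### A. Reference sets

**Definition 1.** A set $Z\subseteq\{0,1\}^n$ is *admissible* if its $p$-spread parameter is at most $p'$, that is, if
$$z,z'\in Z,\quad d(z,z')\le 2pn\quad\Longrightarrow\quad d(z,z')\le D. \tag{1}$$

We write $Z_r(x)=Z\cap B_r(x)$. Given the input $y$, the possible references form the set $Z_k(y)$. By (1) this set has diameter at most $D$.

### B. Coding schemes and decoder knowledge

The encoder is given $y$ and an admissible set $Z$, and outputs a binary string $ENC(y,Z)$. It may share randomness with the decoder. For every value of this randomness and every reference $z\in Z_k(y)$, the decoder must output $y$. The *rate* of a scheme is
$$\limsup_{n\to\infty}\ \frac1n\max_{y,Z}\ \mathbb E\,|ENC(y,Z)|,$$
where the expectation is over the shared randomness only. This is the zero-error average-rate model of [1].

**Definition 2.** A decoder is *plain* if it knows only $z$, *local* if it knows $z$ and $Z_D(z)$, and *global* if it knows $z$ and $Z$. The infima of the achievable rates in the three cases are denoted $R_{\rm pl}\ge R_{\rm loc}\ge R_{\rm gl}$.

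Construction 1 of [1] has a plain decoder, and Construction 2 of [1] has a local one.

### C. Hamming balls and anticodes

We use two published results. Kleitman's theorem [6] states that a subset of $\{0,1\}^n$ of diameter at most $2t<n$ has at most $|B_t(0)|$ elements.

For the second result, define
$$f(\sigma,t)=\sigma H\Big(\frac t\sigma\Big)+(1-\sigma)H\Big(\frac t{1-\sigma}\Big).$$
Kirshner and Samorodnitsky [13, Theorem 1.6] proved that if $S\subseteq\{0,1\}^n$ satisfies $|S|\le2^{nH(\sigma)}$ with $\sigma\le1/2$, then for $1\le i\le2\sigma(1-\sigma)n$,
$$|\{(x,x')\in S^2: d(x,x')=i\}|\le |S|\,2^{nf(\sigma,\,i/(2n))}. \tag{2}$$
Since $\partial f/\partial t=\log\big((\sigma-t)(1-\sigma-t)/t^2\big)$, the function $f$ is strictly increasing in $t$ on $[0,\sigma(1-\sigma)]$. Its value at the right endpoint is $H(\sigma)$.

From now on $\sigma=\min\{\lceil wn\rceil/n,1/2\}$, so that $\sigma\ge w$ and $\sigma\to w$.

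**Lemma 1.** If $C$ has diameter at most $D$, then $|B_k(C)|\le2^{nH(\sigma)}$.

*Proof.* The claim is trivial if $\sigma=1/2$. Otherwise $B_k(C)$ has diameter at most $D+2k\le2\sigma n<n$. By Kleitman's theorem its size is at most $|B_{\sigma n}(0)|\le2^{nH(\sigma)}$. ∎

We will also use
$$H(p)\ge p\log(1/p)+p\qquad(0<p\le1/2). \tag{3}$$
This holds because $-(1-p)\log(1-p)$ is concave and equals $p$ at $p=0$ and at $p=1/2$.

### D. Hash functions and colorings

A *random hash function* is a uniformly random map $u:\{0,1\}^n\to\{0,1\}^m$ known to both parties. Our proofs use only that two distinct vectors collide with probability at most $2^{-m}$.

If every induced subgraph of a graph has average degree at most $M$, then the graph has a proper coloring with at most $M+1$ colors. To find one, repeatedly remove a vertex of minimum degree, and then color greedily in the reverse order.

## III. Compression Rate with a Plain Decoder

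### A. The exact rate of simple hashing

A *simple-hashing* scheme sends a fixed-length hash $u(y)$ with probability tending to 1, and does so only when no other vector of $B_k(Z_k(y))$ has the same hash. (Definition 3 of [1] is worded for all $z\in Z$. The construction and the converse there involve only $z\in Z_k(y)$, and we follow them.)

**Theorem 2.** There is a simple-hashing scheme with a plain decoder and rate $H(p+p')$.

The scheme is Construction 1 of [1] with a shorter hash.

**Construction 1.** Let $u$ have $m=\lceil nH(\sigma)+\log n\rceil$ output bits.

**Encoder:** If no other vector of $B_k(Z_k(y))$ has the hash $u(y)$, send the flag 0 and $u(y)$. Otherwise send the flag 1 and $y$.

**Decoder:** On flag 1, read $y$ from the message. On flag 0, return the vector of $B_k(z)$ that has the received hash.

*Proof.* Decoding is correct because $B_k(z)\subseteq B_k(Z_k(y))$. By Lemma 1 and the union bound, the flag is 1 with probability at most $2^{nH(\sigma)-m}\le1/n$. So the expected length is at most $m+2$, and $m/n\to H(w)$. ∎

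The proof in [1] bounds the size of the anticode $Z_k(y)$ and multiplies by the size of a ball. Lemma 1 uses instead that the union of the balls is itself an anticode. The resulting rate meets the simple-hashing lower bound of [1, Theorem 2]. It is strictly below both $H(p)+H(p')$ and $H(2p)$ whenever $0<p'<p$.

### B. Converse results for arbitrary schemes

Let $A(n,d)$ be the largest size of a binary code of length $n$ and minimum distance at least $d$, and let $\rho(\delta)=\limsup_n \frac1n\log A(n,\lceil\delta n\rceil)$. The GV bound states that $\rho(\delta)\ge1-H(\delta)$.

**Theorem 3.**

(a) $R_{\rm gl}\ge H(p)$.

(b) If $p'\le(p+p')^2$, then $R_{\rm pl}=R_{\rm loc}=R_{\rm gl}=H(p+p')$.

(c) $R_{\rm pl}\ge H(w)-\dfrac{2p'}{w}\big[\rho(w)-(1-H(w))\big]$.

*Proof.* Suppose we have $N$ encoder inputs such that, for each value of the randomness, at most $\alpha$ of them share a message. There are fewer than $2^{\ell+1}$ strings of length at most $\ell$. Hence, for every $t\ge0$, at most a fraction $2^{1-t}$ of these inputs have length at most $\log(N/\alpha)-t$. Integrating over $t$ shows that their mean length is at least $\log(N/\alpha)-3$. Averaging over the randomness, some input satisfies
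$$\mathbb E\,|ENC(y,Z)|\ge\log(N/\alpha)-3. \tag{4}$$
We apply (4) to three families. Let $k'=\lfloor p'n\rfloor$.

(a) Take $Z=\{0\}$ and all $y\in B_k(0)$. Then $\alpha=1$ and $N=2^{nH(p)+o(n)}$.

(b) Take $Z=B_{k'}(0)$ and all $y$ of weight $v=k+k'$, so that $N=2^{nH(w)+o(n)}$. Two such vectors at distance at most $2k$ have a common subset of size $k'$. This subset is a member of $Z$ at distance $k$ from both, so the two vectors need different messages.

Thus any $\alpha$ vectors that share a message are at pairwise distance at least $2k+2$. We bound $\alpha$ by Johnson's argument [14]. If $a_j$ of these vectors contain coordinate $j$, then $\sum_j a_j=\alpha v$, and summing the distances over ordered pairs gives
$$\alpha(\alpha-1)(2k+2)\le\sum_j2a_j(\alpha-a_j)\le2\alpha^2v(1-v/n).$$
The hypothesis is equivalent to $w(1-w)\le p$. Since $v\le wn\le n/2$, it gives $v(1-v/n)\le pn<k+1$. So $k+1-v(1-v/n)$ is a positive multiple of $1/n$, and the displayed inequality yields $\alpha\le n(k+1)$. By (4), $R_{\rm gl}\ge H(w)$. Theorem 2 gives the matching upper bound.

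(c) For $p'=0$ this follows from (a). Otherwise let $a=2p'/w\in(0,1]$, and split the coordinates into two blocks of lengths $n_1=\lfloor an\rfloor$ and $n-n_1$. Take all $y=(y_1,y_2)$ with $y_1$ arbitrary and $|y_2|\le k-k'$. With each such $y$ give the encoder the set
$$Z^y=\{(x,0):d(x,y_1)\le k'\}.$$
This set is admissible, and all its members are within distance $k$ of $y$. Since $p-p'=(1-a)w$, we have $\frac1n\log N\to a+(1-a)H(w)$.

If $y\ne y'$ and $d(y_1,y_1')\le2k'$, then $Z^y$ and $Z^{y'}$ intersect. A plain decoder holding a common member must receive different messages for $y$ and $y'$. Therefore
$$\alpha\le A(n_1,2k'+1)\le2A(n_1,2k'+2)\le2A(n_1,\lceil wn_1\rceil).$$
The second inequality keeps the codewords of the more frequent weight parity, and the third uses $wn_1\le2p'n<2k'+2$. Now (4) gives $R_{\rm pl}\ge a(1-\rho(w))+(1-a)H(w)$, which is the claim. ∎

By (c), improving Theorem 2 with a plain decoder, at even one pair $(p,p')$, would improve the asymptotic GV bound for binary codes.

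## IV. Compression Rate with an Informed Decoder

### A. Achievable rate with a local decoder

The following is our main result.

**Theorem 4.** Let $p'<p$ and $\gamma=1-p'/p$. Then
$$R_{\rm loc}\le p\log\frac{256}{\gamma^2p}\le H(p)+p\Big(7+2\log\frac1\gamma\Big).$$
In particular, if $p'/p<1$ is fixed and $p\to0$, then $R_{\rm loc}=H(p)+O(p)=(1+o(1))H(p)$.

The scheme tolerates hash collisions. Each $z\in Z$ has a *preference order* on $B_k(z)$, and $\mathrm{rk}_z(y)$ denotes the position of $y$ in this order. We will choose the orders so that
$$\sum_{z\in Z_k(y)}\mathrm{rk}_z(y)\le M\quad\text{for all }y, \tag{5}$$
where $M$ depends only on $n$, $p$ and $p'$.

**Construction 2.** Let $u$ have $m=\lceil\log(nM)\rceil$ output bits.

**Encoder:** 1) For each $z\in Z_k(y)$, check whether $y$ is the first vector with hash $u(y)$ in the order of $z$. 2) If all checks succeed, send the flag 0 and $u(y)$. Otherwise send the flag 1 and $y$.

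**Decoder:** On flag 1, read $y$ from the message. On flag 0, return the first vector in the order of $z$ that has the received hash.

The scheme never errs. By (5) and the union bound, the flag is 1 with probability at most $1/n$. Hence the expected length is at most $\log M+\log n+3$.

### B. Construction idea

For (5) to hold with a small $M$, an input with many possible references must come early in most of their orders. To arrange this, we walk from $y$ to $z$ by flipping blocks of coordinates. In general a block is chosen from all $n$ coordinates. We will show that for each block, in one of the two directions of travel, it is chosen from a known set of at most $2k$ coordinates. The factor $n$ is then paid only once per coordinate in the product of the forward and backward counts.

Fix an admissible set $Z$, and let the block size be
$$b=\lfloor(2k-D)/6\rfloor .$$
Then $D+6b\le2k$ and $b/n\to\gamma p/3$. In particular $1\le b\le k/3$ for large $n$. Whenever we take the "first" vector or set with some property, we mean the lexicographically first.

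### C. Hubs and anchors

For a vector $x$ and an integer $r$ with $2b\le r\le k$, let
$$\mathcal F(x,r)=\{x+z: z\in Z,\ d(x,z)=r\}.$$
This is a family of $r$-element sets of coordinates.

**Definition 3.** The vector $x$ is an *$r$-hub* if, for every set $K$ of at most $2k$ coordinates, some $F\in\mathcal F(x,r)$ has $|F\cap K|<b$.

Join two $r$-hubs by an edge when their distance is at most $2b$. The *anchor* $c_r(x)$ of an $r$-hub $x$ is the first vector in its connected component. Similarly, join two members of $Z$ when their distance is at most $4b$, and let $c_0(z)$ be the first vector in the component of $z$.

The forbidden range of distances keeps these components small.

**Lemma 5.** Two $r$-hubs $x,x'$ in the same component satisfy
$$d(x,x')+2r<D+4b. \tag{6}$$
In particular $d(x,c_r(x))\le D$. Two members of $Z$ in the same component are at distance at most $D$.

*Proof.* We first prove (6) for any $r$-hubs $x,x'$ with $d(x,x')+2r\le2k$. Put $T=x+x'$. Since $|T|\le2k$, there is $F\in\mathcal F(x,r)$ with $|F\cap T|<b$. Since $|T+F|\le |T|+r\le 2k$, there is $F'\in\mathcal F(x',r)$ with $|F'\cap(T+F)|<b$. The vectors $x+F$ and $x'+F'$ belong to $Z$, and their distance is
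$$|T+F+F'|=|T|+2r-2|F\cap T|-2|F'\cap(T+F)|.$$
This distance is at most $2k$, so by (1) it is at most $D$. It also exceeds $|T|+2r-4b$, which gives (6).

Now follow a path of $r$-hubs that starts at $x$. Inequality (6) holds for $x'=x$, because $2r\le2k$. If it holds for $x'$, then the next hub $x''$ satisfies $d(x,x'')+2r<D+6b\le2k$, so it holds for $x''$ too. This proves (6) on the whole component. Since $2r\ge4b$, it implies $d(x,c_r(x))\le D$.

For members of $Z$ the same induction applies, using $D+4b\le2k$ and (1). ∎

To every $x$ and every $r$ with $2b\le r\le k$ we now attach a set $K(x,r)$ of at most $2k$ coordinates.

- If $x$ is an $r$-hub, let $K(x,r)=x+c_r(x)$. Its size is at most $D$ by Lemma 5.
- Otherwise, let $K(x,r)$ be the first set of at most $2k$ coordinates that meets every member of $\mathcal F(x,r)$ in at least $b$ elements. Such a set exists by Definition 3.

### D. Walks and preference orders

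Let $z\in Z$ and $y\in B_k(z)$. The *walk* from $y$ to $z$ starts at $x=y$. As long as $r=d(x,z)\ge2b$, it sets $F=x+z$ and makes one of two steps.

- *Inward step.* If $|F\cap K(x,r)|\ge b$, flip the $b$ smallest coordinates of $F\cap K(x,r)$.
- *Outward step.* Otherwise $|F\setminus K(x,r)|>r-b\ge b$. Flip the $b$ smallest coordinates of $F\setminus K(x,r)$.

Each step reduces $r$ by $b$. Since $F\in\mathcal F(x,r)$, an outward step can start only at an $r$-hub.

Once $s=d(x,z)<2b$, a *final step* flips the remaining $s$ coordinates. Let $i$ be the number of these coordinates that lie in $x+c_0(z)$.

The *type* $\tau(y,z)$ consists of the sequence of inward and outward labels, together with $s$ and $i$. The type determines the value of $r$ before each step. The number $J$ of possible types satisfies
$$J\le2^{k/b+1}(2b)^2=O(n^2),$$
because $k/b\to3/\gamma$. For a type $\tau$ with $\ell_1$ inward and $\ell_2$ outward steps, define
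$$P_\tau=\binom{2k}{b}^{\ell_1}\binom{n}{b}^{\ell_2}\binom{2k}{i}\binom{n}{s-i},\qquad
Q_\tau=\binom{n}{b}^{\ell_1}\binom{2k}{b}^{\ell_2}\binom{n}{i}\binom{2k}{s-i}.$$

**Lemma 6.** For each $y$, at most $P_\tau$ references $z$ have $\tau(y,z)=\tau$. For each $z\in Z$, at most $Q_\tau$ vectors $y$ have $\tau(y,z)=\tau$.

*Proof.* We first count walks of type $\tau$ forward from $y$. An inward step chooses $b$ coordinates from the known set $K(x,r)$, so it has at most $\binom{2k}{b}$ options. An outward step has at most $\binom nb$ options.

Suppose the final step starts at $x$. All members of $Z$ at distance less than $2b$ from $x$ are within $4b$ of one another. They therefore have a common anchor $c$, which is determined by $x$. By Lemma 5, $|x+c|\le D+2b\le2k$. The step flips $i$ coordinates of $x+c$ and $s-i$ others, so it has at most $\binom{2k}{i}\binom n{s-i}$ options. Multiplying gives $P_\tau$.

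We next count backward from $z$. Let $c=c_0(z)$. The $s-i$ coordinates of the final step that lie outside $x+c$ belong to $z+c$, and $|z+c|\le D$. So this step can be undone in at most $\binom ni\binom{2k}{s-i}$ ways. An inward step can be undone in at most $\binom nb$ ways.

Consider an outward step from an unknown vector $x$ to a known vector $x'$. We know $r$ from the type, and $x$ is an $r$-hub at distance $b$ from $x'$. All such $r$-hubs are within $2b$ of one another, so $c=c_r(x)$ is determined by $x'$ and $r$. The flipped coordinates lie outside $K(x,r)=x+c$, and hence inside $x'+c$. This known set has size at most $D+b\le2k$. So the step can be undone in at most $\binom{2k}{b}$ ways. Multiplying gives $Q_\tau$. ∎

The preference order of $z$ lists the vectors $y\in B_k(z)$ by increasing $Q_{\tau(y,z)}$, with ties broken lexicographically.

**Lemma 7.** A local decoder can compute the preference order of its reference $z$.

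*Proof.* By (1), the decoder knows $Z_{2k}(z)=Z_D(z)$. By Lemma 5 this set contains the component of $z$, so the decoder can find $c_0(z)$.

Let $d(x,z)=r$ with $2b\le r\le k$, and consider the ball $B_{2k-2r}(x)$. If $x'$ lies in this ball, every vector at distance $r$ from $x'$ is within distance $2k$ of $z$. So the decoder knows $\mathcal F(x',r)$ and can tell whether $x'$ is an $r$-hub. This applies in particular to $x'=x$. If $x$ is an $r$-hub, then by (6) its entire component lies in this ball, so the decoder can find $c_r(x)$. In either case it can compute $K(x,r)$. It can therefore carry out the walk from every $y\in B_k(z)$ to $z$ and find its type. ∎

*Proof of Theorem 4.* Let $\tau=\tau(y,z)$. Every vector that precedes $y$ in the order of $z$ has a type $\tau'$ with $Q_{\tau'}\le Q_\tau$. By Lemma 6, $\mathrm{rk}_z(y)\le JQ_\tau$. Using Lemma 6 again,
$$\sum_{z\in Z_k(y)}\mathrm{rk}_z(y)\le\sum_\tau P_\tau\cdot JQ_\tau\le J^2\max_\tau P_\tau Q_\tau .$$

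Put $\Lambda=2e^2kn/b^2\ge1$. The estimate $\binom Nj\le(eN/j)^j$ gives
$$\binom{2k}{j}\binom nj\le\Lambda^j(b/j)^{2j}.$$
The factor $(b/j)^{2j}$, read as 1 at $j=0$, equals 1 at $j=b$ and never exceeds $e^{2b/e}$. We apply this bound with $j=b$, $j=i$ and $j=s-i$. Since $(\ell_1+\ell_2)b+s\le k$ and $b\le k/3$,
$$P_\tau Q_\tau\le\Lambda^ke^{4b/e}\le\big(e^{4/(3e)}\Lambda\big)^k.$$

So (5) holds with $M=J^2\big(e^{4/(3e)}\Lambda\big)^k$. Now $\Lambda\to18e^2/(\gamma^2p)$, and $18e^{2+4/(3e)}<256$. Hence Construction 2 has rate at most $p\log\big(256/(\gamma^2p)\big)$, and its decoder is local by Lemma 7. The second inequality of the theorem follows from (3). The last assertion follows by combining it with Theorem 3(a). ∎

### E. A rate independent of the gap

The bound of Theorem 4 grows as $p'$ approaches $p$. With a global decoder this dependence can be removed.

**Theorem 8.** For every $p'<p$ there is a deterministic fixed-length scheme with a global decoder and rate at most
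$$p\log\frac{16e^2}{p}\le H(p)+6p.$$

**Construction 3.** Let $G_Z$ be the graph on $\{0,1\}^n$ in which two distinct vectors are adjacent when some ball $B_k(z)$ with $z\in Z$ contains both. Both parties compute the same optimal proper coloring of $G_Z$.

**Encoder:** Send the color of $y$.

**Decoder:** Return the only vector of $B_k(z)$ with this color.

*Proof.* For large $n$ we have $D<2k\le n$, so no two members of $Z$ are at distance exactly $2k$. This is the only property of $Z$ that we use.

Let $\mathsf A_j$ be the 0/1 matrix indexed by $\{0,1\}^n$ that marks the pairs at distance $j$. The identity $\mathsf A_1\mathsf A_j=(j+1)\mathsf A_{j+1}+(n-j+1)\mathsf A_{j-1}$ shows that $j!\,\mathsf A_j=\phi_j(\mathsf A_1)$, where the monic Krawtchouk polynomials $\phi_j$ are given by
$$\phi_0=1,\qquad\phi_1=t,\qquad\phi_{j+1}=t\phi_j-j(n-j+1)\phi_{j-1}.$$
By this recurrence, $\phi_j$ is the characteristic polynomial of the symmetric tridiagonal $j\times j$ matrix with zero diagonal and off-diagonal entries $\sqrt{i(n-i+1)}$, $1\le i<j$. Its zeros are therefore real and have modulus at most $2\sqrt{jn}$. They are symmetric about 0, because $\phi_j$ has the parity of $j$.

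Put $a=8kn$. Pairing opposite zeros gives, for all real $t$,
$$\phi_j(t)^2\le\max\{t^2,a\}^j\quad(j\le k),\qquad\qquad\phi_{2k}(t)\ge(t^2-a)_+^k-a^k, \tag{7}$$
where $(\cdot)_+$ denotes the positive part. For the second inequality, write $\phi_{2k}(t)=\prod_{i=1}^k(t^2-\lambda_i^2)$ with $\lambda_i^2\le a$. If $t^2\ge a$, each factor is at least $t^2-a$. Otherwise each factor has modulus at most $a$.

Let $g$ be a real unit vector supported on $Z$. Let $X$ be the random variable that equals each eigenvalue of $\mathsf A_1$ with probability the squared norm of the projection of $g$ onto its eigenspace. The missing distance gives
$$\mathbb E\,\phi_{2k}(X)=(2k)!\,g^T\mathsf A_{2k}g=0.$$
By (7), $\mathbb E\,(X^2-a)_+^k\le a^k$. By Minkowski's inequality, $\max\{X^2,a\}=a+(X^2-a)_+$ has $L^k$ norm at most $2a$. Its $L^j$ norm is then also at most $2a$ for $1\le j\le k$. So for $0\le j\le k$,
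$$\|\mathsf A_jg\|^2=\frac{\mathbb E\,\phi_j(X)^2}{(j!)^2}\le\frac{(16kn)^j}{(j!)^2}\le\frac{(16kn)^k}{(k!)^2}\le\Big(\frac{16e^2n}{k}\Big)^k.$$

Let $\mathsf W$ consist of the columns of $\mathsf A_0+\dots+\mathsf A_k$ that are indexed by $Z$. By the triangle inequality,
$$\|\mathsf W\mathsf W^T\|=\|\mathsf W\|^2\le M:=(k+1)^2(16e^2n/k)^k.$$
The $(y,y')$ entry of $\mathsf W\mathsf W^T$ counts the references within distance $k$ of both $y$ and $y'$. So this matrix dominates the adjacency matrix of $G_Z$ entrywise. Evaluating its quadratic form on indicator vectors shows that every induced subgraph of $G_Z$ has average degree at most $M$. Hence $\lceil\log(M+1)\rceil$ bits suffice for a color, which gives the stated rate. The comparison with $H(p)$ follows from (3) and $\log(16e^2)<7$. ∎

**Discussion:** The assumption $p'<p$ matters. When $p'=p$ the set $Z=\{0,1\}^n$ is admissible, and (4) gives $R_{\rm gl}\ge1-\rho(2p)$. Extending Theorem 8 to this endpoint would therefore beat the GV bound for small $p$.

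### F. Improved construction for $p'\le p/2$

Because of their constants, Theorems 4 and 8 improve on Theorem 2 only for small $p$. In the range $p'\le p/2$ we can improve on Theorem 2 at every pair $(p,p')$ that Theorem 3(b) does not exclude.

**Theorem 9.** If $(p+p')^2<p'\le p/2$, there is a deterministic fixed-length scheme with a local decoder and rate at most
$$f(w,p)=wH\Big(\frac pw\Big)+(1-w)H\Big(\frac p{1-w}\Big)<H(p+p').$$
Consequently, for $p'\le p/2$ we have $R_{\rm loc}=H(p+p')$ if and only if $p'\le(p+p')^2$.

In this range $2D\le2pn$. By (1), being within distance $D$ is then an equivalence relation on $Z$. The set $Z_k(y)$ lies in a single class $C$. The encoder can find this class, and the decoder knows it as $Z_D(z)$.

**Construction 4.** Both parties compute the same optimal proper coloring of the graph on $B_k(C)$ that joins distinct vectors at distance at most $2k$.

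**Encoder:** Send the color of $y$.

**Decoder:** Return the only vector of $B_k(z)$ with this color.

*Proof.* The hypothesis $w^2<p'$ is equivalent to $p<w(1-w)$. Hence $2k\le2\sigma(1-\sigma)n$. By Lemma 1, inequality (2) applies to every subset of $B_k(C)$ and every $1\le i\le2k$. By the monotonicity of $f$, every induced subgraph has average degree at most $2k\cdot2^{nf(\sigma,p)}$. A color can therefore be sent with $nf(w,p)+o(n)$ bits. Strict monotonicity gives $f(w,p)<f(w,w(1-w))=H(w)$. The last assertion follows from Theorem 3(b). ∎

The table evaluates the bounds at $p=10^{-3}$.

| $p'$ | Best previous rate | Plain decoder (Theorem 2) | Informed decoder | Lower bound $H(p)$ |
|---|---|---|---|---|
| $0.5p$ | 0.0176 | 0.0162 | 0.0128 (local, Theorem 9) | 0.0114 |
| $0.9p$ | 0.0208 | 0.0199 | 0.0169 (global, Theorem 8) | 0.0114 |

## V. Conclusion

The exact rate of simple hashing in the Cassuto–Ziv model is $H(p+p')$. This rate is optimal among all schemes when $p'\le(p+p')^2$. Outside this region we have shown its optimality only for plain decoders, and only if the GV bound is tight at relative distance $p+p'$.

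With a local decoder and a fixed ratio $p'/p<1$, the cost of not knowing the reference at the encoder is $O(p)$, in place of the term $H(p')$ of [1]. With a global decoder it is at most $6p$ for all $p'<p$. The exact size of this second-order term remains open. It is also open whether a local decoder can achieve a bound independent of $p'/p$, and whether these rates can be reached in polynomial time.
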